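# FULLCOURSE: ADAPTIVE PRECISION FOR SAMPLING FROM ENTIRE ANALYTIC NETWORKS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A few bits of each output weight can settle a Gumbel race, provided that the hidden state is already exact. FullCourse removes this proviso for networks built from analytic gates, including Transformers with smooth activations. It rounds all weights at random, continues the forward pass over a random complex disc, and measures how far the logits leave the real axis. We prove that this measurement controls the error against the unread full-precision network, with no loss in depth, width, or Lipschitz constants.

On every input, the sampler returns the full-precision token with probability at least $1-\delta$. It reads $b^*+\frac12\log_2\ln((b^*+2)/\delta)+O(1)$ bits per weight in expectation. Here $b^*$, which the sampler need not know, is the precision at which that forward pass is stable under random complex weight noise. For finite-length weights and a known floor on token probabilities, a rare correction makes the output law exact.

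For $N$ weights stored in fixed point, the bound is worst-case optimal within an additive constant when $e^{-N}\le\delta\le(b^*+2)^{-2}$. Smoothness matters: one circuit needs $O(\log\log N)$ bits per weight with SiLU gates and $\Omega(\log N)$ with ReLU gates. We count distinct weight bits and assume exact arithmetic. No hardware speedup is claimed.

## 1 INTRODUCTION

A decoding step reads an entire model to choose one token. PhotoFinish (Anonymous, 2027) shows that the output layer can manage with less, because low-bit score intervals eliminate almost every entrant in the Gumbel race. Those intervals presuppose an exact hidden state. The earlier layers are still read in full, so a head speedup of up to $2.61\times$ saves at most 4.42% of the step. We ask about the whole computation: *can a low-precision run of a network certify the token that its full-precision weights would produce?*

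Two natural approaches fall short. Worst-case intervals grow with the product of the layer norms, and any zero-error method can be forced to read $\frac12\log_2N$ extra bits of each of $N$ weights. Comparing randomly rounded runs avoids this cost, but the runs can agree with one another and all be wrong.

FullCourse makes the comparison sound by moving it to complex weights. The set where an analytic network misbehaves contains a complex curve through each of its points. Such a set cannot come close to the true weights while avoiding most random discs nearby. This argument takes place in two complex dimensions, whatever the size of the network.

The resulting sampler pays for the sensitivity of the forward pass at hand, plus a doubly logarithmic term for confidence. Its error guarantee uses no norm bound or calibration data. We prove a matching lower bound for samplers that read fixed-point digits, and we show that bounded gradients give no comparable guarantee for ReLU gates.

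## 2 Sampling a Whole Network with Partial Precision

**Target.** Fix a prompt and a temperature. An *analytic circuit* computes logits $f=(f_1,\dots,f_V)$ from weights $\theta\in[-1,1]^N$. Its nodes are weights, real constants, sums, products, and gates $\phi(u)$. Each gate is holomorphic on a specified open subset of $\mathbb C$ and is real at the real points of that set. The prompt and the weight scales enter as constants.

For example, the exponential and GELU are entire, SiLU and tanh are holomorphic on a strip, and $1/u$ and $u^{-1/2}$ are holomorphic on $\operatorname{Re}u>0$. A dense Transformer with these activations, softmax attention, and RMSNorm is therefore an analytic circuit, applied to the whole prefix.

Let $\Omega\subset\mathbb C^N$ be the open set of weights for which every gate argument lies in its domain. We assume $\theta\in\Omega$, so that the reference pass is defined. For fixed noise $g$, the target is

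$$y^*=\arg\max_y\,(f_y(\theta)+g_y).$$

Its lead over the runner-up is $\Delta$. Independent standard Gumbels give $y^*\sim p=\operatorname{softmax}f(\theta)$, and $g=0$ gives greedy decoding.

**Access model.** Weights are stored as signed binary digits, $\theta_j=\sum_{\ell\ge1}\epsilon_{j\ell}2^{-\ell}$ with $\epsilon_{j\ell}\in\{\pm1\}$. A sampler reads digits adaptively. Its *cost* is the number of distinct digits read, divided by $N$. Arithmetic and random draws are exact. Throughout, $C$ denotes an absolute constant. A *complex Gaussian* is $\zeta=\xi+i\xi'$, where $\xi,\xi'$ are independent standard Gaussian vectors in $\mathbb R^N$.

**Gaussian reads.** Dithering with a random step size makes the rounding error exactly Gaussian (Wilson, 2000; Hegazy & Li, 2022). Leading digits suffice to compute the rounded value.

**Lemma 1** (Reading a noisy weight). *For $s>0$, one can draw from $\mathcal N(\theta_j,s^2)$ by reading the first $D$ digits of $\theta_j$, where $\mathbb P(D>\ell)\le2^{-\ell}/s$.*

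*Proof.* Let $R$ be the length of a standard Gaussian in $\mathbb R^3$, let $U$ be uniform on $[0,1)$, and put $h=2sR$. Return $h(\lfloor\theta_j/h+U\rfloor-U+\frac12)$. Given $R$, the error is uniform on $[-sR,sR]$. A coordinate of a uniform point on the sphere is uniform, so the error is $\mathcal N(0,s^2)$.

After $\ell$ digits, $\theta_j$ is confined to an interval of length $2^{1-\ell}$. The floor is undetermined only if it jumps on this interval. That has probability at most $2^{1-\ell}\,\mathbb E[1/h]=2^{-\ell}\sqrt{2/\pi}/s$. □

One read can supply many trials. Given $\tilde\theta=\theta+\sigma\xi/(10\sqrt k)$, draw independent standard Gaussian vectors $\chi_r,\chi'_r$ and set

$$Z_r=\tilde\theta+\frac{\sigma}{10}\,(\chi_r-\bar\chi+i\chi'_r),\qquad r=1,\dots,k,\tag{1}$$

where $\bar\chi$ is the mean of the $\chi_r$. Computing covariances shows that the $Z_r$ are independent copies of $\theta+\sigma\zeta/10$. Thus $k$ trials cost only $\frac12\log_2k$ additional digits.

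**The disc test.** Agreement among the $f(Z_r)$ proves nothing. The logit $\varepsilon^2/(\theta_1^2+\varepsilon^2)$ equals one at $\theta_1=0$, yet it is nearly zero under almost every real or complex perturbation of size $\sigma\gg\varepsilon$. We therefore inspect a whole disc, which can contain the poles. Define the *excursion*

$$\rho(Z,\eta)=\max_{|z|\le1}\ \|\operatorname{Im}f(Z+z\eta)\|_\infty,\tag{2}$$

with $\rho=\infty$ if the disc leaves $\Omega$. It can be evaluated without knowing $\theta$. Section 6 replaces the maximum by a finite computation.

Below, $a$ is uniform by area on the annulus $\mathcal A=\{1/10\le|a|\le1\}$.

---

**Algorithm 1** FullCourse: refine all weights until the race is decided

**Require:** Stored digits of $\theta$, circuit $f$, fixed noise $g$, tolerance $\delta\in(0,1/2]$

For $t=0,1,2,\dots$, with fresh randomness at each stage:

1. Set $\sigma\leftarrow2^{-t}$, $\delta_t\leftarrow\delta/(t+2)^4$, and $k\leftarrow\lceil192\ln(2/\delta_t)\rceil$.
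2. Read $\tilde\theta$ by Lemma 1 and form $Z_1,\dots,Z_k$ by Eq. (1).
3. For each $r$, draw $a,\zeta,\zeta'$ and set $\rho_r\leftarrow\rho\big(Z_r+\sigma\sqrt{|a|^2-1/100}\,\zeta,\ \sigma\zeta'\big)$.
4. Let $c$ be the coordinatewise median of the $\operatorname{Re}f(Z_r)$, using zero when $Z_r\notin\Omega$.
5. Let $w$ be the $(\lfloor k/32\rfloor+1)$th largest $\rho_r$.
6. If some $y$ satisfies $c_y-w+g_y>c_{y'}+w+g_{y'}$ for all $y'\ne y$, **return** $y$.

---

Step 6 is the interval certificate of PhotoFinish. It remains to show that $[c_y-w,c_y+w]$ encloses a logit of the full-precision network.

## 3 How can a noisy pass certify the exact one?

The sampler needs to control an error that it cannot observe. The next inequality bounds the tail of this error by the tail of the observable excursion.

**Theorem 2** (Excursion dominates error). *Consider any analytic circuit, any real $\theta\in\Omega$, and any $\sigma,w>0$. Put $e(Z)=\|f(Z)-f(\theta)\|_\infty$, with $e=\infty$ outside $\Omega$. For independent $a,\zeta_1,\zeta_2$,*

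$$\mathbb P\big(e(\theta+\sigma\zeta_1/10)>w\big)\ \le\ 5\,\mathbb P\big(\rho(\theta+\sigma a\zeta_1,\ \sigma\zeta_2)\ge w\big).\tag{3}$$

No property of the network appears in the constants. The geometric ingredient is a form of Alexander's projection theorem (Alexander, 1973), which Appendix A.1 proves as stated here.

**Lemma 3** (Projections are large). *Let $K\subset\mathbb C^2$ be closed. Suppose that through each of its points passes a nonconstant holomorphic disc contained in $K$. If $Q$ is a closed ball of radius $R$ centered in $K$, then the two coordinate projections of $K\cap Q$ have total area at least $\pi R^2$.*

*Proof of Theorem 2.* Let $\Omega_w=\{Z\in\Omega:\|\operatorname{Im}f(Z)\|_\infty<w\}$. For fixed $\zeta_1,\zeta_2$, define the closed set

$$K=\{z\in\mathbb C^2:\ \theta+\sigma(z_1\zeta_1+z_2\zeta_2)\notin\Omega_w\}.$$

*The set $K$ satisfies Lemma 3.* At $z^0\in K$, take the first gate whose argument $u$ is outside its domain. If there is none, let $u$ be a logit with $|\operatorname{Im}u|\ge w$. All earlier gates are valid near $z^0$, so $u$ is holomorphic there. Every nearby point with $u(z)=u(z^0)$ fails for the same reason and lies in $K$. By the Puiseux parametrization, a level set of a holomorphic function of two variables contains a nonconstant holomorphic disc through each of its points.

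*A nearby failure is detected.* Let $F$ be the event that $K$ meets the closed ball of radius $3/10$ about the origin. On $F$, apply Lemma 3 at a point of the intersection, with $R=7/10$. The two projections of $K\cap\{|z|\le1\}$ then have total area at least $0.49\pi$. At least $0.47\pi$ of this area lies in $\mathcal A$.

Whenever $a$ lies in the first projection, the disc $\{a\}\times\{|z_2|\le1\}$ meets $K$, and hence $\rho\ge w$. Exchanging $\zeta_1$ and $\zeta_2$ shows that the two projections have the same law. Since $\mathcal A$ has area $0.99\pi$,

$$2\cdot0.99\pi\cdot\mathbb P(\rho\ge w)\ \ge\ 0.47\pi\cdot\mathbb P(F).$$

Thus $\mathbb P(F)\le5\,\mathbb P(\rho\ge w)$.

*Otherwise the estimate is accurate.* We use Carathéodory's inequality. Suppose $h(\lambda)=\sum_n h_n\lambda^n$ maps $|\lambda|<R$ into a half-plane whose boundary is at distance $d$ from $h(0)$. Then

$$|h_n|\le2dR^{-n}\quad(n\ge1),\qquad |h(\lambda)-h(0)|\le\frac{2d|\lambda|}{R-|\lambda|}.\tag{4}$$

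Outside $F$, this applies to $h(\lambda)=f_y(\theta+\sigma\lambda\zeta_1)$ with $R=3/10$ and $d=w$, because $f_y(\theta)$ is real. At $\lambda=1/10$ it gives error at most $w$ for every $y$. □

Repetition turns Eq. (3) into a confidence statement (Appendix A.2).

**Proposition 4** (Simultaneous enclosure). *At any stage of Algorithm 1, $\mathbb P(\|c-f(\theta)\|_\infty>w)\le2e^{-k/128}$.*

## 4 The price of a certified token

Proposition 4 holds at every precision. The cost depends on when the intervals become narrow.

**Stability.** Call $\sigma$ *stable* if

$$\mathbb P\big(\theta+\sigma(z_1\zeta_1+z_2\zeta_2)\in\Omega_1\ \text{ for all }|z_1|,|z_2|\le1\big)\ge63/64.\tag{5}$$

In words, random complex noise of size $\sigma$ usually keeps every gate in its domain and every logit within one unit of the real axis. Let $b^*$ be the least integer $b\ge0$ for which $2^{-b}$ is stable. It is finite because $\Omega_1$ is open and contains $\theta$. It depends on the weights and the prompt.

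**Theorem 5** (Adaptive precision for the whole network). *Fix an analytic circuit, weights $\theta\in\Omega\cap[-1,1]^N$, a tolerance $\delta\in(0,1/2]$, and noise $g$ with $\Delta>0$. Algorithm 1 halts almost surely and returns $y^*$ with probability at least $1-\delta$. With $\beta=b^*+\max\{0,\log_2(1/\Delta)\}$, its expected cost is at most*

$$\beta+\tfrac12\log_2\ln\frac{\beta+2}{\delta}+C.\tag{6}$$

*Averaged over Gumbel noise, the same bound holds with $b^*$ in place of $\beta$.*

Beyond stage $b^*$, Eq. (4) bounds the interval width by a quantity that halves at each stage. The race therefore ends near stage $\beta$, and Eq. (1) accounts for the second term. Appendix A.3 gives the details.

The reference continuation is independent of the rounding. One draw of the rounding randomness can therefore serve an entire response. By a union bound over reference prefixes, $T$ tokens are all reproduced with probability at least $1-T\delta$.

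**An exact law.** The remaining error can be removed from the output distribution.

**Corollary 6.** *Suppose in addition that each weight has $B\ge2$ stored digits, with later digits fixed, and that a number $p_{\min}>0$ with $\min_yp_y\ge p_{\min}$ is known. Then one can sample exactly from $p$ at expected cost at most*

$$b^*+\tfrac12\log_2\ln\frac{B(b^*+2)}{p_{\min}}+C.$$

*Proof.* Let $q$ be the output law of Algorithm 1 with fresh Gumbels and $\delta=p_{\min}/B$. Then $q_y\le(1+1/B)p_y$. With probability $1-1/B$, run that algorithm. Otherwise read every digit and sample from the probability vector $B\,(p-(1-1/B)q)$. The mixture is $p$, and the second branch adds at most one to the expected cost.

To implement that branch, propose $y\sim p$ and reject with probability $(1-1/B)q_y/p_y\le1-B^{-2}$. Simulated runs supply coins of bias $q_y$ without further reads. A linear Bernoulli factory multiplies a coin's bias by any known constant, provided the product stays a known distance below one (Huber, 2016). □

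For logits capped at $\pm\Lambda$, one may take $p_{\min}=e^{-2\Lambda}/V$.

**Stability and gradients.** The quantity $b^*$ can be compared with ordinary sensitivity. Let $u_1,\dots,u_M$ list the gate arguments and the logits. Choose $r_v>0$ so that the closed disc of radius $r_v$ about $u_v(\theta)$ lies in the gate's domain, with $r_v<1$ for logits. For any norm $\|\cdot\|_*$ on $\mathbb C^N$, put

$$\mathcal S=\{Z\in\Omega:\ \|Z-\theta\|_*\le1,\ \ |u_v(Z)-u_v(\theta)|\le r_v\text{ for all }v\}.$$

**Proposition 7** (Sensitivity bounds). *If $\|\nabla u_v\|_2\le Gr_v$ on $\mathcal S$ for every $v$, then*

$$\log_2\max_y\|\nabla f_y(\theta)\|_2\ \le\ b^*\ \le\ \log_2\max\big\{1,\ G\sqrt{\ln(2NM)},\ \mathbb E\|\zeta\|_*\big\}+C.$$

Consider an $L$-layer tanh, SiLU, or GELU perceptron of width $n$. Suppose its hidden spectral norms and output row norms are $O(1)$, its entries are $O(n^{-1/2})$, and its input has norm at most $\sqrt n$. Appendix B gives

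$$b^*\le O(L)+\tfrac12\log_2\ln(2nLV).$$

The $O(L)$ term comes from multiplying layer norms in this estimate. The sampler never uses that product. When the gradients on $\mathcal S$ are smaller, it stops earlier.

## 5 What cannot be improved?

Both lower bounds cover arbitrary adaptive randomized samplers in the access model of Section 2. The first shows that stability and confidence must be paid for separately.

**Theorem 8** (Tightness). *Let $b\ge0$ be an integer, $N\ge4^b$, and $0\le\delta\le(b+2)^{-2}$. The circuit*

$$f_1=\sin\Big(2^bN^{-1/2}\sum_j\theta_j\Big),\qquad f_2=0$$

*has $b^*\le b+C$ at every $\theta$. Suppose a sampler finds the winner for $g=0$ with error at most $\delta$ on every $\theta$. For uniform $\theta$, its expected cost is at least*

$$b+\tfrac12\log_2\min\{\ln(1/\delta),\,N\}-C.$$

*For $\delta\ge e^{-N}$, Algorithm 1 matches this bound within an additive constant.*

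At $\delta=0$, the overhead is $\frac12\log_2N$. Deterministic certificates therefore cannot achieve the size-independent overhead of Theorem 5.

The second bound separates activation functions. For a fixed matrix $H\in\mathbb R^{m\times n}$, an input $x\in\mathbb R^m$, and $N=nd$ weights, consider

$$u_j=d^{-1/2}\sum_{k=1}^d\theta_{jk},\qquad f_1=m^{-1/2}\sum_{v=1}^m\phi\big(x_v-(Hu)_v\big),\qquad f_2=20.\tag{7}$$

**Theorem 9** (SiLU versus ReLU). *For infinitely many $N$ there is a circuit of this form, with $\|H\|_{\rm op}\le2$, for which the following holds. Consider sampling within total variation $1/10$ of $p$ for every $\theta$ and $x$. If $\phi$ is SiLU, expected cost $O(\log\log N)$ suffices. If $\phi$ is ReLU, every sampler has worst-case expected cost $\Omega(\log N)$.*

Both versions have bounded gradients. The difference arises when many ReLU units sit at their kinks, where perturbations of size $m^{-1/2}$ accumulate to a constant change in the logit. Appendix C.2 shows that reading a small fraction of the rows in full cannot detect them.

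## 6 A finite disc test

Eq. (2) ranges over a continuum, but it involves only one complex variable. A truncated Taylor series at each node suffices.

**Proposition 10.** *Suppose the gate domains are convex, and that each gate's Taylor coefficients and bounds on closed discs can be computed. Then a finite Taylor-series pass returns $\hat\rho$ with*

$$\rho(Z,\eta)\le\hat\rho\le2\rho(Z,16\eta)+\sigma.$$

*Proposition 4, Theorem 5, and Corollary 6 hold with $\hat\rho$ in place of $\rho$.*

Appendix D gives the construction. Up to logarithms, the truncation order is linear in circuit depth. A linear layer processes the Taylor coefficients as a batch, and all trials of a stage derive from the same read $\tilde\theta$.

## 7 Related work

**Sampling from partial information.** Bounds on a Gumbel race go back to A* Sampling (Maddison et al., 2014). PhotoFinish is the closest work, and we use its stopping rule and its law for the winning margin. Zhang (2026) analyzes exact sampling when interval weights are given. Pagh & Sivertsen (2020) determine the space needed for zero-error inner-product estimates. These results concern given intervals or a single linear map. Speculative decoding (Leviathan et al., 2023) is exact for whole models, but reads the target weights in full for every verified block.

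**Error bounds for networks.** Calver (2026) certifies quantized attention at run time, and Certunda (2026) certifies the rounding of individual layer outputs. Soltanalian (2026) derives error budgets for quantized Transformers from componentwise bounds. Theorem 2 bounds the final logits without composing layer bounds.

**Randomized error estimates.** Monte Carlo arithmetic estimates accuracy from the spread of perturbed runs (Parker, 1997; Sohier et al., 2021), and Kahan (1996) warned that such estimates can fail. Stefanski & Cook (1995) use imaginary noise to cancel measurement-error bias. Our finite test is a one-variable Taylor model (Makino & Berz, 2003). Lemma 3 and its Cauchy-transform proof come from the work of Alexander (1973) and Ahlfors & Beurling (1950). Our contribution is to apply this geometry to the failure set of a circuit whose weights are only partly known, and to determine the resulting cost in bits.

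## 8 Discussion

For analytic networks, precision can follow the sampling decision through every layer. Once the forward pass is stable under complex noise, certifying its token has an overhead with no further dependence on the size of the model.

The results concern information. The trials multiply arithmetic work, and the additive constant as proved exceeds the length of a BF16 weight. We have not measured $b^*$ on trained models, where it may grow with depth. The lower bounds assume fixed-point storage. Smaller constants, other weight encodings, and finite-precision disc tests remain open.

## A CERTIFICATE AND COST PROOFS

### A.1 Large projections

Let $Y\subset\mathbb C$ be bounded and open, with area $\pi R_Y^2$. Define

$$h_Y(z)=\bar z-\frac1\pi\int_Y\frac{dA(s)}{z-s}.$$

Since $\bar\partial(1/\pi z)$ is the unit mass at zero, $h_Y$ is holomorphic on $Y$. It also satisfies the Ahlfors–Beurling bound $|h_Y(z)-\bar z|\le R_Y$. Indeed, after a translation and rotation, the modulus of the integral equals $\int_Y\operatorname{Re}(1/s)\,dA$. Among sets of the given area, this is largest on a superlevel set of the integrand. That set is the disc $|s-R_Y|<R_Y$, where the integral is $\pi R_Y$.

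To prove Lemma 3, center $Q$ at the origin and suppose that the projections have total area below $\pi R^2$. They are compact, so they have bounded open neighborhoods $Y_1,Y_2$ with $R_0^2:=R_{Y_1}^2+R_{Y_2}^2<R^2$. The function

$$\Phi(z)=z_1h_{Y_1}(z_1)+z_2h_{Y_2}(z_2)$$

is holomorphic near $K\cap Q$. It satisfies $\Phi(0)=0$ and $\operatorname{Re}\Phi(z)\ge|z|^2-R_0|z|$.

For small $\varepsilon>0$, the function $\psi=\varepsilon|z|^2-\operatorname{Re}\Phi$ is negative on $K\cap\partial Q$ and zero at the origin. Its maximum over $K\cap Q$ is therefore attained in the interior of $Q$. Let $\gamma$ be a nonconstant holomorphic disc in $K$ through the maximizer. Then $\psi\circ\gamma$ has Laplacian $4\varepsilon|\gamma'|^2\ge0$ and a local maximum. By the maximum principle it is locally constant. Hence $\gamma'\equiv0$, a contradiction. □

### A.2 Enclosure and width

The $\rho_r$ are independent copies of $\rho=\rho(\theta+\sigma a\zeta_1,\sigma\zeta_2)$, because given $a$ the centers have the same Gaussian law. Define the deterministic number

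$$w_0=\inf\{s>0:\mathbb P(\rho\ge s)\le1/16\}\in[0,\infty].$$

By continuity of probability, $\mathbb P(\rho\ge w_0)\ge1/16$. The event $w<w_0$ means that at most $k/32$ trials have $\rho_r\ge w_0$. The Chernoff bound gives it probability at most $e^{-k/128}$.

If $w_0<\infty$, apply Theorem 2 with $s\downarrow w_0$ to obtain $\mathbb P(e(Z_r)>w_0)\le5/16$. By Hoeffding's inequality, more than half of the trials have $e(Z_r)\le w_0$, except with probability $e^{-9k/128}$. In that case every coordinate of the median is within $w_0$ of its target. A union bound over the two exceptional events proves Proposition 4. □

We also need a bound on the width. Suppose $\lambda:=\sigma2^{b^*}\le1/2$. On the event in Eq. (5) at scale $2^{-b^*}$, apply Eq. (4) along each complex line through $\theta$ with direction $2^{-b^*}(a\zeta_1+z\zeta_2)$, $|z|\le1$. This gives $\rho\le2\lambda/(1-\lambda)\le4\lambda$. Each trial thus exceeds $4\lambda$ with probability at most $1/64$, and the Chernoff bound yields

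$$\mathbb P(w>4\sigma2^{b^*})\le e^{-k/192}.\tag{8}$$

### A.3 Proof of Theorem 5

**Correctness and stopping.** A stage with a valid enclosure can return only $y^*$. Stage $t$ is invalid with probability at most $\delta_t$, and $\sum_t\delta_t\le\delta$.

A valid stage with $4w<\Delta$ stops. Put $t_*=\lceil\beta\rceil+5$. By Eq. (8), each stage $t\ge t_*$ fails to stop with probability at most $2\delta_t$. Hence a stage $t>t_*$ runs with probability at most $2(t+1)^{-4}$, and the algorithm halts almost surely.

**Digits.** Fix one weight. Let $D_t$ be the number of its digits needed at stage $t$, and put $\ell_t=\lceil t+\log_2(10\sqrt{k_t})\rceil$, where $k_t$ is that stage's number of trials. Lemma 1 gives $\mathbb P(D_t>\ell_t+r)\le2^{-r}$. Also $1\le\ell_{t+1}-\ell_t\le3$.

Every stage reads a prefix, so the number of distinct digits is at most

$$\ell_{t_*}+\sum_t\mathbf 1\{\text{stage }t\text{ runs}\}\,(D_t-\ell_{t_*})_+.$$

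For $t\le t_*$, the summand has mean at most $2^{1-(t_*-t)}$. For $t>t_*$, the indicator is independent of $D_t$, so the mean is at most $2(t+1)^{-4}(3t+2)$. Both series are bounded by absolute constants. Since $k_{t_*}\le C\ln((\beta+2)/\delta)$, Eq. (6) follows.

**Gumbel noise.** Lower $f_y$ by $s$ in the Gumbel-max identity and sum over $y$. As in Appendix B.5 of PhotoFinish,

$$\mathbb P(\Delta>s)=\sum_y\frac{p_y}{p_y+e^s(1-p_y)}\ge e^{-s}.$$

Thus $\mathbb P(\Delta\le s)\le s$ and $\mathbb E\beta\le b^*+1/\ln2$. Eq. (6) is increasing and concave in $\beta$, so Jensen's inequality completes the proof. □

## B STABILITY FROM SENSITIVITY

**Lower bound.** Put $\sigma=2^{-b^*}$. On the event in Eq. (5), Eq. (4) gives $\sigma|\nabla f_y(\theta)^\top\zeta_1|\le2$. The squared modulus of the inner product is distributed as $\|\nabla f_y(\theta)\|_2^2\,\chi^2_2$. Since $\mathbb P(\chi_2^2\le4)<63/64$, we must have $\sigma\|\nabla f_y(\theta)\|_2\le1$.

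**Upper bound.** Let $\sigma\le c_0/\max\{1,G\sqrt{\ln(2NM)},\mathbb E\|\zeta\|_*\}$, where $c_0$ is a small absolute constant. Take independent complex Brownian motions $X_1,X_2$ whose values at time one are complex Gaussians. For $|z_1|,|z_2|\le1$, put

$$Z_z(s)=\theta+\sigma\big(z_1X_1(s)+z_2X_2(s)\big).$$

Let $\tau$ be the first time that one of the following occurs:

1. $\sigma(\|X_1\|_*+\|X_2\|_*)=1$;
2. $\|X_1\|_2+\|X_2\|_2=1000\sqrt N$;
3. $|u_v(Z_z)-u_v(\theta)|=r_v$ for some $v$ and $z$.

Induction over the gates shows that $\mathcal S$ is a compact subset of $\Omega_1$. Every $Z_z$ stays in $\mathcal S$ through time $\tau$, so it suffices to prove $\mathbb P(\tau\le1)\le1/64$. By Doob's inequality, the first two events occur by time one with total probability at most $2c_0+0.003$.

Through time $\tau$, the map $z\mapsto u_v(Z_z)$ is $1000\sqrt N r_v$-Lipschitz in the maximum norm, because $\sigma G\le1$. Fix a net of $O(N^2)$ points with covering radius $1/(2000\sqrt N)$. If the third event occurs at $\tau$, then some net point has deviation at least $r_v/2$.

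Since $u_v$ is holomorphic, the second-order term in Itô's formula vanishes. The real and imaginary parts of $u_v(Z_z(s\wedge\tau))$ are therefore martingales. Each has quadratic variation at most $2\sigma^2G^2r_v^2$ by time one. The exponential martingale inequality and a union bound give the third event probability at most

$$CN^2M\exp\!\big(-1/(32\sigma^2G^2)\big)\le CN^2M\,(2NM)^{-1/(32c_0^2)}.$$

For small $c_0$, the three probabilities sum to less than $1/64$. This proves Proposition 7. □

**The perceptron.** Let $h_l=\phi(W_lh_{l-1})$ for $l\le L$ and $f=W_{L+1}h_L$, with $\|h_0\|_2\le\sqrt n$. Write the matrix entries as $A\theta_j/\sqrt n$ with $A\ge1$. Suppose the hidden spectral norms and output row norms are at most $s$. Suppose also that $\phi(0)=0$ and $|\phi'|\le\lambda$ on $|\operatorname{Im}u|<1$, with $\lambda\ge1$.

Take $r_v=1/2$. Let $\|\cdot\|_*$ be the largest hidden spectral norm or output row norm of the induced matrix perturbation. Standard Gaussian matrix bounds give $\mathbb E\|\zeta\|_*\le CA\sqrt{\ln(2LV)}$.

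Put $\mu=\lambda(s+1)$. On $\mathcal S$, we have $\|h_l\|_2\le\mu^l\sqrt n$, and each layer's Jacobian has norm at most $\mu$. The gradient of a preactivation or logit with respect to one matrix is the outer product of a Jacobian row and a hidden state. After multiplication by $A/\sqrt n$, its norm is at most $A\mu^L$. Hence $G=2A\sqrt{L+1}\,\mu^L$ is valid, which gives the bound in Section 4.

## C LOWER BOUNDS

### C.1 Proof of Theorem 8

**The upper bound on this instance.** The vector $N^{-1/2}(1,\dots,1)$ has unit length, and $|\operatorname{Im}\sin u|\le\sinh|\operatorname{Im}u|$. Hence $b^*\le b+C$. For uniform $\theta$, the argument of the sine has a log-concave density with variance at least $1/3$. This density is unimodal and bounded by an absolute constant, so its reduction modulo $\pi$ is bounded too. Thus $\mathbb P(\Delta\le s)\le Cs$. Theorem 5 and $\delta\le(b+2)^{-2}$ give expected cost at most $b+\frac12\log_2\ln(1/\delta)+C$.

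**Unread digits can change the winner.** For uniform $\theta$, all digits are independent fair signs. Let $U=U_\ell$ count the level-$\ell$ digits left unread. Condition on the sampler's coins, its transcript, and every digit other than those $U$. The argument of the sine is then $x_0+hS$, where $S$ is a sum of $U$ fair signs and $h=2^{b-\ell}/\sqrt N\le1/2$. The answer is wrong on an open interval of length $\pi$ in every period.

Suppose $hU\ge2\pi$, and put $R=\max\{2\pi,h\sqrt U\}\le hU$. The window $|hS|\le R$ contains at least $R/(4\pi)$ complete wrong intervals. Each contains at least $1/h$ attainable values. The standard entropy estimate for binomial coefficients gives $\mathbb P(S=s)\ge(2U)^{-1/2}e^{-s^2/U}$ for every attainable $s$. Therefore, for an absolute constant $c_1>0$, the conditional probability of error is at least

$$c_1\exp\big(-4\pi^2/(h^2U)\big).\tag{9}$$

**Summing over levels.** Put $\kappa=\min\{\ln(1/\delta),N\}$ and $\ell_0=b+\frac12\log_2\kappa-4$. For $1\le\ell\le\ell_0$, the event $U_\ell\ge2^{\ell-\ell_0}N$ implies $hU\ge16$ and $h^2U\ge256/\kappa$. By Eq. (9), this event has probability at most $\delta e^{\kappa/2}/c_1\le\sqrt\delta/c_1$. Consequently,

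$$\sum_{1\le\ell\le\ell_0}\frac{\mathbb EU_\ell}{N}\le2+\Big(b+\tfrac12\log_2\kappa\Big)\frac{\sqrt\delta}{c_1}\le C,$$

since $\sqrt\delta\le\min\{(b+2)^{-1},e^{-\kappa/2}\}$. The expected cost is at least $\lfloor\ell_0\rfloor-C$. □

### C.2 Proof of Theorem 9

**The matrix.** Let $n$ be a large multiple of 100, $m=n/100$, and $d=2n^4$. For $T\subset[n]$, write $H_T$ for the corresponding columns. Choose $H$ so that

$$\|H\|_{\rm op}\le2,\qquad\Sigma_T:=H_{T^c}H_{T^c}^\top\succeq I/4\quad\text{whenever }|T|=m.$$

Independent $\mathcal N(0,1/n)$ entries work with high probability. For fixed $T$, the least singular value of $H_{T^c}$ falls below $\sqrt{0.99}-0.1-s$ with probability at most $e^{-ns^2/2}$. The same bound holds for the event $\|H\|_{\rm op}>1.1+s$ (Davidson & Szarek, 2001). Take $s=0.39$ and use $\binom nm\le e^{0.057n}$.

For SiLU, Proposition 7 applies with $r_v=1/2$, $G=O(1)$, and $\|\cdot\|_*=\|\cdot\|_2/\sqrt{2N}$. Theorem 5 with $\delta=1/10$ then gives cost $O(\log\log N)$. The rest of the proof concerns ReLU.

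**A Gaussian query problem.** Let $X\in\mathbb R^n$ and $\xi\in\mathbb R^m$ be independent standard Gaussians. An algorithm sees $Y=HX+\sqrt t\,\xi$ and then adaptively reads $m$ coordinates of $X$. Let $P_t$ be the law of its transcript. We claim that

$$\operatorname{TV}(P_0,P_t)\le2t\sqrt m,\qquad0\le t\le1.\tag{10}$$

Fix the algorithm's coins, so that the transcript determines the set $T$ of coordinates read. The transcript density $p_t$ is the standard Gaussian density of $X_T$ times the $\mathcal N(0,\Sigma_T+tI)$ density at $r=Y-H_TX_T$. With $\Gamma=(\Sigma_T+tI)^{-1}\preceq4I$,

$$\partial_t\ln p_t=\tfrac12\big(\|\Gamma r\|_2^2-\operatorname{tr}\Gamma\big),\qquad-\partial_t^2\ln p_t=r^\top\Gamma^3r-\tfrac12\operatorname{tr}\Gamma^2.$$

There are finitely many query sequences and all covariances are nondegenerate, so we may differentiate under the integral. The score has mean zero, which gives $\mathbb E\|\Gamma r\|_2^2=\mathbb E\operatorname{tr}\Gamma\le4m$. The Fisher information is therefore at most $16m$. Integrating $\frac12\mathbb E|\partial_t\ln p_t|\le2\sqrt m$ proves Eq. (10).

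**Two input distributions.** Draw $\theta$ uniformly. Draw independent variables $J_{j\ell}$ uniform on $[-1,1]$, and set

$$\tilde u_j=u_j+d^{-1/2}\sum_\ell2^{-\ell}J_{j\ell},\qquad x=H\tilde u+\tau\xi.$$

Note that $\|H(\tilde u-u)\|_2=o(1)$. If $\tau=0$, then $f_1=o(1)$. If $\tau=100/\sqrt m$, then $f_1\to100/\sqrt{2\pi}>39$ in probability. For large $n$, a valid sampler returns token 2 with probability at least $0.89$ in the first case and at most $0.11$ in the second.

**One level.** Within each row $j$ and level $\ell$, the unread digits are exchangeable given $x$ and the past. We may therefore assume that they are read from left to right. Fix $\ell\le\frac14\log_2m-10$. Abort the sampler just before it enters the second half of level $\ell$ in more than $m$ rows.

Let $S_j$ be the sum of the digits in that second half of row $j$, and put $X_j=(S_j+J_{j\ell})/\sqrt{d/2}$. Reveal all other digits, together with the $J$ variables at all other levels. Observing $x$ is now equivalent to observing $HX+\sqrt t\,\xi$ with $t=2\cdot4^\ell\tau^2$. The value $X_j$ determines $S_j$ by rounding, and the digits can then be simulated uniformly given their sum. The aborted sampler is thus simulated with at most $m$ queries to $X$.

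By the local central limit theorem for the binomial, each $X_j$ is within total variation $O(d^{-1/3})$ of a standard Gaussian. Replacing all of them costs $O(nd^{-1/3})=o(1)$. By Eq. (10), the aborted sampler's output laws in the two cases differ by at most

$$4\cdot10^4\cdot4^\ell/\sqrt m+o(1)\le0.1.$$

When $\tau=0$, it must therefore abort with probability at least $0.89-0.11-0.1>1/2$. An abort requires at least $md/2=N/200$ reads at level $\ell$.

The distribution with $\tau=0$ does not depend on $\ell$, so these expected costs add over the levels. Their sum is $\Omega(\log m)=\Omega(\log N)$. □

## D THE FINITE TEST

**Construction.** Return $\infty$ if $Z\notin\Omega$. Otherwise each node has a Taylor series $v(z)=\sum_nv_nz^n$ along $Z+z\eta$, computable to any order by series arithmetic. Let $d_v$ be the least distance from $v(0)$ to the complement of the domain of a gate fed by $v$, with $d_v=\infty$ if there is no such restriction.

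Let $L$ be the circuit depth, $q=2^{-1/L}$, and $R_l=2q^l$. For each node of depth $l$, we compute a bound $E_v$ on $|v(z)-v(0)|$ over $|z|\le R_l$. Weight $j$ receives $2|\eta_j|$, and constants receive zero.

Consider a node $v$ of depth $l\ge1$. If it is a gate whose argument $u$ has $E_u\ge d_u$, return $\infty$. Otherwise $v$ is holomorphic on $|z|\le R_{l-1}$. Ball arithmetic on its immediate predecessors gives a bound $H_v$ on $|v(z)-v(0)|$ there. By Cauchy's estimate, we may take

$$E_v=\sum_{n=1}^{n_v}|v_n|R_l^n+\frac{H_v\,q^{n_v+1}}{1-q}.$$

Choose $n_v$ so that the last term is at most $\min\{\sigma,d_v/8\}$. It suffices to take

$$n_v=O\Big(L\log\big(2+LH_v/\min\{\sigma,d_v\}\big)\Big).$$

Return $\hat\rho=\max_y(|\operatorname{Im}f_y(Z)|+E_{f_y})$. Every $R_l$ is at least one, so $\hat\rho\ge\rho(Z,\eta)$.

**The bounds do not compound.** Suppose $w':=\rho(Z,16\eta)<\infty$. Each gate argument $u$ maps $|z|\le16$ into a convex domain. If $d_u<\infty$, its image lies in a half-plane whose boundary is at distance $d_u$ from $u(0)$. Eq. (4) gives

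$$E_u\le2d_u\sum_{n\ge1}8^{-n}+d_u/8<d_u/2,$$

so every domain check passes. The same estimate gives $E_{f_y}\le2w'/7+\sigma$. Hence $\hat\rho\le2w'+\sigma$.

**Effect on the sampler.** Replacing $\rho$ by $\hat\rho$ can only increase $w$, so Proposition 4 is preserved. If $\lambda=\sigma2^{b^*}\le1/32$, the argument for Eq. (8) gives $w'\le64\lambda$ with probability at least $63/64$, and then $\hat\rho\le129\lambda$. Appendix A.3 now applies with $t_*$ increased by six, and the proof of Corollary 6 is unchanged. This proves Proposition 10. □
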